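# A dual method that converges geometrically over time-varying graphs for any convex kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed convex optimization over time-varying networks. The dual method PANDA of Maros and Jaldén and its optimal successors converge R-linearly when the local objectives are smooth and strongly convex. We prove R-linear convergence under a weaker hypothesis. Each objective may contain a term whose curvature is within a factor $\rho$ of that of a known convex kernel, and the kernel need not be differentiable or strictly convex. If the kernel is strongly convex, a smooth term with condition number $\kappa$ may be added. Sending one vector per round, our method takes $O((\rho+\sqrt\kappa)T\log(1/\varepsilon))$ rounds, where $T$ is a mixing time of the network. The optimal bound for smooth strongly convex problems is a special case. We also prove that the linear dependence on $\rho$ is optimal among span methods.

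## I. Introduction

Sensor networks, power systems and learning platforms often hold their data at many sites, joined by links that come and go. A basic task in such systems is to solve

$$\min_{x\in\mathbb R^p}\; F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is known only to agent $i$, and in each round an agent can talk only to its current neighbors. We assume that $B$ consecutive rounds of averaging shrink disagreement by a factor $\delta<1$, and write $\tau\triangleq B/(1-\delta)$.

Suppose first that each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. For static graphs, optimal dual methods were found in [1]. For time-varying graphs, R-linear convergence was proved for the primal method DIGing [2], and by Maros and Jaldén [3] for the dual method PANDA. The rate stated in [3] corresponds to order $B\kappa^{3/2}(1-\delta)^{-2}\log(1/\varepsilon)$ rounds. This was lowered to $O(\tau\sqrt\kappa\log(1/\varepsilon))$ by ADOM and ADOM+ for $B=1$ [4], [5], and by accelerated gradient tracking for all $B$ [6]. A matching lower bound is proved in [5]. Recent work treats agent-dependent constants [7] and slowly varying graphs [8].

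Much less is known without these hypotheses. A nonsmooth term shared by all agents is compatible with linear convergence, but arbitrary agent-specific nonsmooth terms are not [9], and general nonsmooth problems have sublinear dimension-free rates [10]. On a single machine, smoothness and strong convexity can be measured relative to a convex kernel $h$ [11], [12]. Mirror descent then contracts by $1-1/\rho$ per step, where $\rho$ is the relative condition number [12]. This theory is hard to distribute, because Bregman divergences have no triangle inequality with which to control averaging errors. Averaging in the mirror space gives sublinear rates in [13], [14]. The linear rates of [15] require a smooth and strongly convex kernel. Regularity of the kernel is also assumed for the related problem of variance reduction [16].

In this paper we propose mirror-averaged dual ascent (MADA). Under the network assumption of [3], it converges R-linearly on a class that contains both the smooth strongly convex problems and the problems that are well conditioned relative to an arbitrary convex kernel. It takes

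$$O\big((\rho+\sqrt\kappa)\,T\log(1/\varepsilon)\big)$$

rounds, with $T=O(\tau)$ for quadratic kernels and $T=O(\tau\log n)$ for all others. The rate does not depend on the dimension or on any smoothness of the kernel. We know of no earlier geometric rate for arbitrary kernels, even on a general static graph. We also show that span methods need $\Omega(\rho\tau\log(1/\varepsilon))$ rounds, even with dual oracles and unlimited local work. Together with [5], this shows that the rate is optimal up to the factor $\log n$.

Section II motivates the method and states the convergence theorem. Section III proves it. Section IV contains the lower bound, and Section V concludes.

## II. Algorithm

We first explain the idea behind MADA, and then give its assumptions and guarantee.

The Euclidean norm is $|\cdot|$. For $\mathbf x=(x_1,\dots,x_n)$ we write $\bar x=\frac1n\sum_i x_i$ and $\mathbf x^\perp=(x_i-\bar x)_i$. We use the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i x_i^\top y_i$ and its norm $\|\cdot\|$. An $n\times n$ matrix acts by $(P\mathbf x)_i=\sum_jP_{ij}x_j$, and $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. For functions on a convex set $\mathcal X$, the notation $h\preceq g$ means that $g-h$ is convex on $\mathcal X$. Such functions and their differences are set to $+\infty$ outside $\mathcal X$.

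### A. Intuition

Consider objectives $f_i=g_i$ with $h\preceq g_i\preceq\rho h$, where $h$ is known to all agents. As in PANDA, the agents keep dual variables with $\sum_iy_i=0$ and compute

$$x_i\in\arg\min_x\; g_i(x)-y_i^\top x.\tag{2}$$

For $v_i\in\partial h(x_i)$ define the Bregman divergences

$$\psi_i(x)\triangleq g_i(x)-g_i(x_i)-y_i^\top(x-x_i),\qquad d_i(x)\triangleq h(x)-h(x_i)-v_i^\top(x-x_i).$$

By Lemma 2 below, $v_i$ can be chosen so that

$$0\le d_i\le\psi_i\le\rho\,d_i\quad\text{on }\mathcal X.\tag{3}$$

If $h$ is differentiable at $x_i$, this choice is simply $v_i=\nabla h(x_i)$. We call the computation of $(x_i,v_i)$ from $y_i$ the *local step*.

The function $\frac1n\sum_i\psi_i$ equals $F$ minus the current dual value, so its minimum is the dual gap. Think of agent $i$ as holding the nonnegative function $\psi_i$. Let it give away the part $d_i$ and receive $\sum_jP_{ij}d_j$, where $P$ is doubly stochastic. The copies of $h$ cancel, so up to a constant this exchange of functions is the vector update

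$$\mathbf y\leftarrow\mathbf y-\mathbf v+P\mathbf v.\tag{4}$$

The exchange preserves the sum of the functions. If $P_{ij}\ge\frac{3}{4n}$ for all $i,j$, then by (3) each agent now holds at least $\frac{3}{4\rho}$ times their average, at every point. Its next local step therefore removes at least that fraction of the gap. No averaging error has to be measured in a norm.

For quadratic $h$, (4) is ordinary dual ascent, and a related exchange of quadratic terms underlies Pang's method [17]. The product $P\mathbf v$ is the mirror averaging of [13], [14].

Now let $f_i=g_i+s_i$ with $s_i$ smooth. We treat $s_i$ by accelerated gradient tracking, in the manner of [2], [6]. Its gradient $\gamma_i(t)\triangleq\nabla s_i(w_i(t))$ is evaluated at a momentum point $w_i(t)$. A variable $z_i$ tracks the optimality residual $\bar y+\bar\gamma$, and a small multiple of it is subtracted in (4).

---

**Algorithm 1: MADA**

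Choose a step size $\alpha$ and a block length $T$. Set $\mathbf y(0)=0$ and obtain $\mathbf x(0),\mathbf v(0)$ by the local step. Set $\mathbf u(0)=\mathbf w(0)=\mathbf x(0)$ and $\mathbf z(-1)=\boldsymbol\gamma(-1)=0$.

For $t=0,1,\dots$:

1. $\mathbf z(t):=P'(t)\,[(1-\alpha)\mathbf z(t-1)+\boldsymbol\gamma(t)-\boldsymbol\gamma(t-1)]$.
2. $\mathbf y(t+1):=\mathbf y(t)-\mathbf v(t)+P(t)\mathbf v(t)-\alpha\mathbf z(t)$.
3. Obtain $\mathbf x(t+1),\mathbf v(t+1)$ from $\mathbf y(t+1)$ by the local step.
4. $\mathbf u(t+1):=\mathbf w(t)+\alpha[\mathbf x(t+1)-\mathbf x(t)]$.
5. $\mathbf w(t+1):=P''(t)\,[(1-\alpha)\mathbf u(t+1)+\alpha\mathbf x(t+1)]$.

---

Here $P'(t),P(t),P''(t)$ are the products of the mixing matrices over three successive blocks of $T$ rounds. An iteration thus takes $3T$ rounds, and in each round an agent sends one vector in $\mathbb R^p$. If all $s_i=0$, then $\mathbf z\equiv0$ and only steps 2 and 3 are needed.

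### B. Convergence Statement

The requirement on the network is that of [2], [3].

**Assumption 1 (Mixing matrices).** The matrix $W(k)$ of round $k$ has $W_{ij}(k)=0$ unless $i=j$ or agent $i$ hears agent $j$ in that round. Its rows and columns sum to one. There are $B\ge1$ and $\delta<1$ such that

$$\sigma_{\max}\{W(k+B-1)\cdots W(k)-\Pi\}\le\delta\quad\text{for all }k\ge0.$$

**Assumption 2 (Relative conditioning).** We have $f_i=g_i+s_i$. The $g_i$ are closed, convex and coercive, with a common nonempty domain $\mathcal X$. For some $\rho>1$ and some convex $h:\mathcal X\to\mathbb R$ known to all agents,

$$h\preceq g_i\preceq\rho h,\qquad i=1,\dots,n.$$

In addition, one of the following holds.

- (a) All $s_i=0$. In this case we set $\mu=\kappa=0$.
- (b) The $s_i$ are convex on $\mathbb R^p$ with $L$-Lipschitz gradients and $h$ is $\mu$-strongly convex, where $L,\mu>0$. We set $\kappa=L/\mu$.

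The problems of [3] satisfy (b) with $g_i=h=\frac\mu2|x|^2$, $s_i=f_i-g_i$ and $\rho=2$. The following problems are also covered.

- *Private weights.* Let $g_i=\sum_ec_{ie}\phi_e$ be coercive, with finite convex $\phi_e$ and $0<c_e\le c_{ie}\le\rho c_e$. Take $h=\sum_ec_e\phi_e$. If (2) gives $y_i=\sum_ec_{ie}\zeta_e$ with $\zeta_e\in\partial\phi_e(x_i)$, then $v_i=\sum_ec_e\zeta_e$ satisfies (3). The $\phi_e$ may be absolute deviations, hinge losses or logistic losses.
- *Fast growth.* Let $c_1(1+|x|^2)I\le\nabla^2g_i(x)\le c_2(1+|x|^2)I$ with $c_1>0$. Take the kernel $h=\frac{c_1}{3}(\frac14|x|^4+\frac12|x|^2)$ of [12] and $\rho=3c_2/c_1$.
- *Sums.* Any such $g_i$ may be added to an objective from [3]. One moves $\frac\mu2|x|^2$ from the smooth term into $g_i$ and adds it to $h$, which keeps $\rho$ unchanged.

Under Assumption 2, $F$ is closed and coercive, so it has a minimizer $x^\star$. Let $\psi_i^t,d_i^t$ be the divergences at iteration $t$, and put

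$$\Psi(t)\triangleq\frac1n\sum_i\psi_i^t(x^\star).$$

In case (a), $\Psi(t)$ is the dual gap. In case (b), it is at least $\frac{\mu}{2n}\sum_i|x_i(t)-x^\star|^2$.

**Theorem 1 (MADA converges R-linearly).** *Let Assumptions 1 and 2 hold. Let $T=mB$, where $m$ is the smallest positive integer with*

$$\delta^m\le\begin{cases}1/4&\text{if }\mathcal X=\mathbb R^p\text{ and }h\text{ is quadratic},\\ 1/(4n)&\text{otherwise.}\end{cases}$$

*Then for every step size*

$$0<\alpha\le\frac{1}{4\max\{\rho,\sqrt\kappa\}}$$

*the iterates are well defined, and for all $t\ge1$,*

$$\Psi(t)\le C(1-\alpha)^t,\qquad \frac1n\sum_iF(x_i(t))-F(x^\star)\le\max\{\alpha^{-1},\kappa\}\,C(1-\alpha)^t.\tag{5}$$

*Here $C=\Psi(0)$ in case (a), and $C=(1+8\kappa)\Psi(0)+\frac{1}{2Ln}\sum_i|\nabla s_i(x^\star)|^2$ in case (b).*

With the largest step size, both bounds shrink by a factor $\varepsilon$ every $O((\rho+\sqrt\kappa)T\log(1/\varepsilon))$ rounds.

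For the problems of [3], split as above, $x_i(t)$ tends to $x^\star$ and $y_i(t)+\nabla s_i(x_i(t))=\nabla f_i(x_i(t))$ tends to the dual solution $\nabla f_i(x^\star)$. Both do so at the optimal rate $1-\Omega(1/(\tau\sqrt\kappa))$ per round. A better kernel can give a faster rate on the same problem. For example, in logistic regression with private weights and a common ridge term, $L/\mu$ grows without bound as the ridge term vanishes, while $\rho$ stays fixed.

## III. Proof of Theorem 1

The proof rests on three relations between consecutive iterations. We state them with some preliminary lemmas, establish each one, and then add them up.

### A. Proof structure

Let $G=\frac1n\sum_ig_i$, $S=\frac1n\sum_is_i$ and $\gamma^\star=\nabla S(x^\star)$. Optimality gives $-\gamma^\star\in\partial G(x^\star)$. Hence

$$D_G(x)\triangleq G(x)-G(x^\star)+\gamma^{\star\top}(x-x^\star),\qquad D_S(x)\triangleq S(x)-S(x^\star)-\gamma^{\star\top}(x-x^\star)$$

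are nonnegative, and their sum is $F(x)-F(x^\star)$.

We omit the argument $t$ and mark values at $t+1$ by a superscript $+$. With $\hat\gamma_i\triangleq\nabla s_i(\bar u)$, define

$$\Gamma\triangleq\frac1n\sum_iD_G(x_i),\qquad\Sigma\triangleq D_S(\bar u),\qquad\omega\triangleq\|\mathbf w^\perp\|,\qquad a\triangleq\|\boldsymbol\gamma-\hat{\boldsymbol\gamma}\|,$$

$$b(t)\triangleq\big\|[(1-\alpha)\mathbf z(t-1)-\boldsymbol\gamma(t-1)+\hat{\boldsymbol\gamma}(t)]^\perp\big\|,\qquad J\triangleq(\bar\gamma-\gamma^\star)^\top(\bar x^+-x^\star),$$

$$X\triangleq\frac1{n^2}\sum_{i,j}|x_i^+-x_j|^2=|\bar x^+-\bar x|^2+\|(\mathbf x^+)^\perp\|^2+\|\mathbf x^\perp\|^2,\qquad E\triangleq\omega^2+\alpha^2X.$$

We prove (A1) in both cases of Assumption 2, and (A2) and (A3) in case (b).

- **(A1)** $\Psi^++\alpha\Gamma^+\le(1-\alpha)\Psi-\alpha J+\alpha\|\mathbf z^\perp\|\sqrt X-\frac\mu4X$.
- **(A2)** $\Sigma^+\le(1-\alpha)\Sigma+\alpha J+\frac L2E-\frac{3}{8L}a^2$.
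- **(A3)** $(\omega^+)^2\le\frac38E$, $\quad\|\mathbf z^\perp\|^2\le\frac18(a^2+b^2)$, $\quad(b^+)^2\le2\|\mathbf z^\perp\|^2+2L^2E$.

**Lemma 1 (Mixing of divergences).** *Let $P$ be a product of $T$ consecutive mixing matrices. Then $P$ preserves means, and $\|(P\mathbf x)^\perp\|\le\frac14\|\mathbf x^\perp\|$ for all $\mathbf x$. Moreover, for any divergences $d_1,\dots,d_n$ of $h$ and any $x_1',\dots,x_n'\in\mathcal X$,*

$$\frac1n\sum_{i,j}P_{ij}\,d_j(x_i')\ge\frac{3}{4n^2}\sum_{i,j}d_j(x_i').\tag{6}$$

*Proof.* Matrices $U,U'$ with unit row and column sums satisfy $UU'-\Pi=(U-\Pi)(U'-\Pi)$. Thus $\sigma_{\max}\{P-\Pi\}\le\delta^m$, and the first claims follow.

If $\delta^m\le\frac1{4n}$, then every $P_{ij}\ge\frac3{4n}$, and (6) holds because $d_j\ge0$.

If $h$ is quadratic with Hessian $H$, then $d_j(x_i')=\frac12|e_i'-e_j|^2$, where $e_i'=H^{1/2}x_i'$ and $e_j=H^{1/2}x_j$. Twice the left side of (6) equals

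$$|\bar e'-\bar e|^2+\|\mathbf e'^\perp\|^2+\|\mathbf e^\perp\|^2-2\langle\mathbf e'^\perp,P\mathbf e^\perp\rangle.$$

The first three terms add up to $\frac2{n^2}\sum_{i,j}d_j(x_i')$. The last is at least $-\frac14(\|\mathbf e'^\perp\|^2+\|\mathbf e^\perp\|^2)$. ∎

**Lemma 2 (The local step exists).** *At every iteration, (2) has a solution. For every solution $x_i$, some $v_i\in\partial h(x_i)$ satisfies (3).*

*Proof.* We begin with the second claim. The convex functions $\varphi=g_i-h$ and $\varphi'=\rho h-g_i$ have the same domain, and

$$(\rho-1)g_i=\rho\varphi+\varphi',\qquad(\rho-1)h=\varphi+\varphi'.$$

Subdifferentials of proper convex functions add when the relative interiors of their domains meet [18, Thm. 23.8]. Since $y_i\in\partial g_i(x_i)$, we can write $(\rho-1)y_i=\rho\zeta+\zeta'$ with $\zeta\in\partial\varphi(x_i)$ and $\zeta'\in\partial\varphi'(x_i)$. Put $v_i=(\zeta+\zeta')/(\rho-1)\in\partial h(x_i)$. Then $y_i-v_i=\zeta$ and $\rho v_i-y_i=\zeta'$. The subgradient inequalities for $h$, $\varphi$ and $\varphi'$ are the three inequalities in (3).

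If $h$ is strongly convex, then so is $g_i$, and (2) is always solvable. Otherwise we are in case (a), and $\mathbf z\equiv0$. We show by induction that $g_i(x)-y_i(t)^\top x$ is coercive for all $i$. This holds at $t=0$. If it holds at $t$, then each $d_j\ge\psi_j/\rho$ is coercive. A coercive quadratic on $\mathbb R^p$ is strongly convex, so the second choice of $m$ applies and $P=P(t)$ has positive entries. Up to a constant, $g_i(x)-y_i(t+1)^\top x$ equals

$$\psi_i(x)-d_i(x)+\sum_jP_{ij}d_j(x)\ge\sum_jP_{ij}d_j(x),$$

which is coercive. As $g_i$ is closed, the minimum is attained. ∎

**Lemma 3 (Averaged iterates).** *For all $t\ge0$,*

$$\bar z=\bar y+\bar\gamma,\qquad\bar u^+=(1-\alpha)\bar u+\alpha\bar x^+,\qquad\frac1n\sum_i|\bar u^+-w_i|^2\le E.$$

*Proof.* The first identity holds at $t=0$. It is preserved because $\bar y^+=\bar y-\alpha\bar z$ and $\bar z^+=(1-\alpha)\bar z+\bar\gamma^+-\bar\gamma$.

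The initialization and step 5 give $\bar w=(1-\alpha)\bar u+\alpha\bar x$. Step 4 gives $\bar u^+=\bar w+\alpha(\bar x^+-\bar x)$, and the second identity follows. The sum in the third claim equals $\alpha^2|\bar x^+-\bar x|^2+\omega^2\le E$. ∎

### B. Establishing the relations

Only (A1) involves the kernel. Its proof evaluates the exchange of Section II-A at $x^\star$ and at the new iterates. Part of the resulting gain produces the contraction. The remainder, $\frac\mu4X$, pays for the momentum and tracking errors in (A2) and (A3).

**Lemma 4 (A1).** *Relation (A1) holds for all $t\ge0$.*

*Proof.* Write $P=P(t)$ and

$$\Phi_i(x)\triangleq\psi_i(x)-d_i(x)+\sum_jP_{ij}d_j(x)+\alpha z_i^\top x.$$

The rows of $P$ sum to one, so $h$ cancels in $\Phi_i$. By step 2, $\Phi_i(x)$ equals $g_i(x)-(y_i^+)^\top x$ plus a constant. Therefore

$$\Psi^+=\frac1n\sum_i\big[\Phi_i(x^\star)-\Phi_i(x_i^+)\big].$$

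The columns of $P$ sum to one, so $\frac1n\sum_i\Phi_i(x^\star)=\Psi+\alpha\bar z^\top x^\star$. Let $A\triangleq\frac1{n^2}\sum_{i,j}d_j(x_i^+)$. From $\psi_i\ge d_i$ and (6),

$$\frac1n\sum_i\Phi_i(x_i^+)\ge\frac34A+\alpha\bar z^\top\bar x^++\alpha\langle\mathbf z^\perp,(\mathbf x^+)^\perp\rangle.$$

It follows that

$$\Psi^+\le\Psi-\frac34A-\alpha\bar z^\top(\bar x^+-x^\star)+\alpha\|\mathbf z^\perp\|\sqrt X.\tag{7}$$

We bound $A$ from below in two ways. First, for every $x\in\mathcal X$,

$$\frac1n\sum_j\psi_j(x)=\Psi+G(x)-G(x^\star)-\bar y^\top(x-x^\star).$$

Average this over $x=x_1^+,\dots,x_n^+$ and use $\psi_j\le\rho d_j$ and $\alpha\rho\le\frac14$. This gives

$$\frac14A\ge\alpha\rho A\ge\alpha\big[\Psi+\Gamma^+-(\bar y+\gamma^\star)^\top(\bar x^+-x^\star)\big].$$

Second, $d_j(x)\ge\frac\mu2|x-x_j|^2$ gives $\frac12A\ge\frac\mu4X$.

Insert both bounds in (7). The linear terms combine to $-\alpha(\bar z-\bar y-\gamma^\star)^\top(\bar x^+-x^\star)$, which equals $-\alpha J$ by Lemma 3. ∎

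**Lemma 5 (A2).** *In case (b), relation (A2) holds for all $t\ge0$.*

*Proof.* Let $\ell(x)\triangleq\frac1n\sum_i[s_i(w_i)+\gamma_i^\top(x-w_i)]$, an affine function with slope $\bar\gamma$. The standard bounds for smooth convex functions [19, Thm. 2.1.5] give

$$\frac1{2Ln}\sum_i|\nabla s_i(x)-\gamma_i|^2\le S(x)-\ell(x)\le\frac{L}{2n}\sum_i|x-w_i|^2.$$

Apply the upper bound at $\bar u^+$, and the lower bound at $\bar u$ and $x^\star$. With Lemma 3,

$$\begin{aligned}S(\bar u^+)&\le(1-\alpha)\ell(\bar u)+\alpha\ell(x^\star)+\alpha\bar\gamma^\top(\bar x^+-x^\star)+\tfrac L2E\\&\le(1-\alpha)\Big[S(\bar u)-\frac{a^2}{2L}\Big]+\alpha S(x^\star)+\alpha\bar\gamma^\top(\bar x^+-x^\star)+\tfrac L2E.\end{aligned}$$

Subtract $S(x^\star)+\gamma^{\star\top}(\bar u^+-x^\star)$ from both sides. Since $\bar u^+=(1-\alpha)\bar u+\alpha\bar x^+$ and $1-\alpha\ge\frac34$, this yields (A2). ∎

**Lemma 6 (A3).** *In case (b), the bounds (A3) hold for all $t\ge0$.*

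*Proof.* By steps 4 and 5, Lemma 1 and the Cauchy–Schwarz inequality,

$$\omega^+\le\tfrac14\big(\omega+2\alpha\|(\mathbf x^+)^\perp\|+\alpha\|\mathbf x^\perp\|\big)\le\tfrac14\sqrt{6E}.$$

Adding and subtracting $\hat{\boldsymbol\gamma}$ in step 1 gives $\|\mathbf z^\perp\|\le\frac14(a+b)$. Finally, Lemma 3 gives

$$b^+\le\|\mathbf z^\perp\|+\|\hat{\boldsymbol\gamma}^+-\boldsymbol\gamma\|\le\|\mathbf z^\perp\|+L\sqrt E.$$

Squaring the three inequalities proves (A3). ∎

### C. Combining the relations

In case (a) we have $\mathbf z=0$, $J=0$ and $D_G=F-F(x^\star)$. Relation (A1) reads $\Psi^++\alpha\Gamma^+\le(1-\alpha)\Psi$, and (5) follows.

In case (b), define

$$V\triangleq\Psi+\Sigma+4L\omega^2+\frac{b^2}{4L}.$$

Young's inequality gives $\alpha\|\mathbf z^\perp\|\sqrt X\le\frac1{2L}\|\mathbf z^\perp\|^2+\frac L2E$. Add (A1) and (A2), so that $J$ cancels, and then use (A3):

$$\begin{aligned}V^++\alpha\Gamma^+&\le(1-\alpha)(\Psi+\Sigma)+\frac{\|\mathbf z^\perp\|^2}{L}-\frac{3a^2}{8L}+3LE-\frac\mu4X\\&\le(1-\alpha)(\Psi+\Sigma)+\frac{b^2}{8L}+3L\omega^2+\Big(3L\alpha^2-\frac\mu4\Big)X\\&\le(1-\alpha)V.\end{aligned}$$

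The last line uses $1-\alpha\ge\frac34$ and $L\alpha^2\le\mu/16$. Hence, for $t\ge1$,

$$\Psi(t)+\alpha\Gamma(t)\le(1-\alpha)^tV(0).\tag{8}$$

At $t=0$ we have $\Sigma\le\frac L2|\bar x-x^\star|^2$, $\omega=\|\mathbf x^\perp\|$ and

$$b^2\le\frac2n\sum_i|\nabla s_i(x^\star)|^2+2L^2|\bar x-x^\star|^2.$$

Since $|\bar x-x^\star|^2+\|\mathbf x^\perp\|^2\le2\Psi/\mu$, it follows that $V(0)\le C$.

Finally, $D_S(x_i)\le\frac L2|x_i-x^\star|^2\le\kappa\,\psi_i(x^\star)$ at every iteration. Thus $\frac1n\sum_iF(x_i)-F(x^\star)\le\Gamma+\kappa\Psi$, and (8) implies (5). This proves Theorem 1. ∎

## IV. Lower Bound

The term $\tau\sqrt\kappa$ is necessary by [5, Thm. 2], which is stated for $B=1$ and extends to all $B$ by inserting idle rounds. We now show that $\rho$ cannot be replaced by $\sqrt\rho$. An obstruction to acceleration is known for centralized Bregman gradient methods [20], but it does not cover methods that minimize the local objectives exactly.

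We enlarge the model of [1], [5] to include the kernel. In a *span method*, each agent stores a subspace of $\mathbb R^p$, initially $\{0\}$, and outputs a vector from it. In a round, all agents simultaneously add the subspaces of their neighbors to their own. Between rounds, agent $i$ may repeatedly take a stored vector $y$ and add

$$\nabla f_i(y),\qquad\nabla h(y)\qquad\text{or}\qquad\arg\min_x\;c_1f_i(x)+c_2h(x)+c_3|x|^2-y^\top x,$$

for any $c_1,c_2,c_3\ge0$ that are not all zero. This class contains PANDA and ADOM started at zero, and MADA in case (a).

**Theorem 2 (The linear dependence on $\rho$ is necessary).** *Let $\rho\ge25$, $B\ge1$, $\delta\in[0,1)$ and $k\ge0$. There are undirected graphs satisfying Assumption 1, and smooth strongly convex functions $h,f_1,\dots,f_n$ satisfying Assumption 2(a), such that every output $x$ of a span method after $k$ rounds obeys*

$$F(x)-F(x^\star)\ge\frac14\Big(1-\frac{12}{\rho-1}\Big)^{1+6k/\tau}\Psi(0).$$

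*Here $\Psi(0)=F(x^\star)-\frac1n\sum_i\min f_i$, as in Theorem 1.*

We split a chain of terms between two groups of agents, as in [1], [21], and separate the groups by the rotating star of [5]. The additional ingredient is a kernel that dominates every link of the chain but, by symmetry, reveals none.

*Proof.* **The network.** Let $N=\max\{1,\lfloor\frac1{3(1-\delta)}\rfloor\}$, so that $NB\ge\tau/6$. Take $n=3N$ agents in three groups of size $N$, called odd, even and relay. Only the last of every $B$ rounds is active. The other rounds have no edges and $W=I$.

If $N=1$, an active round uses the complete graph and $W=\Pi$. If $N\ge2$, it uses a star whose center cycles through the relays, and $W=I-\mathcal L/n$ with $\mathcal L$ the Laplacian. Then $\sigma_{\max}\{W-\Pi\}=1-1/n\le\delta$. In both cases Assumption 1 holds.

**The functions.** Let

$$M=\lfloor k/(NB)\rfloor+1,\qquad p=M+1,\qquad\theta=\frac{\rho-1}{3},\qquad q=1-\frac4\theta\ge\frac12.$$

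Let $\phi(r)=\sqrt{r^2+\nu^2}+\nu r^2$, with $\nu>0$ chosen below. For $\xi\in\mathbb R^p$, with the convention $\xi_0=1$, put

$$h(\xi)=\sum_{j=1}^pq^j\big[\phi(\xi_j-\xi_{j-1})+\phi(\xi_j+\xi_{j-1})\big].$$

Call $(\rho-1)q^j\phi(\xi_j-\xi_{j-1})$ *link $j$*. An odd agent's objective is $h$ plus all odd links, an even agent's is $h$ plus all even links, and a relay's is $h$. These functions are smooth and strongly convex, and $h\preceq f_i\preceq\rho h$. Their average is

$$F(\xi)=h(\xi)+\theta\sum_{j=1}^pq^j\phi(\xi_j-\xi_{j-1}).$$

**Progress of a span method.** Let $\mathcal H_l$ be the span of the first $l$ coordinate vectors, for $0\le l<p$. It is the fixed space of the reflection that negates $\xi_{l+1},\dots,\xi_p$. Since $\phi$ is even, this reflection preserves $h$ and every link except link $l+1$. The gradient of an invariant function at a fixed point is fixed, and so is its minimizer if unique. Hence local operations cannot take an agent out of $\mathcal H_l$ unless it owns link $l+1$.

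Divide time into cycles of $NB$ rounds, and suppose all subspaces lie in $\mathcal H_l$ when a cycle starts. We claim that they lie in $\mathcal H_{l+1}$ when its last round ends. Only the owners of link $l+2$ could be the first to leave $\mathcal H_{l+1}$, and they do not own link $l+1$. So it suffices to check that they receive nothing outside $\mathcal H_l$ before that round.

For $N=1$ they receive nothing at all. For $N\ge2$ they hear only the centers. Before its own turn, each center has heard only the earlier centers of the cycle, and it owns no link. By induction, every center transmits a subspace of $\mathcal H_l$ in its turn. This proves the claim. All outputs after $k$ rounds therefore lie in $\mathcal H_M$.

**The error on $\mathcal H_M$.** Let $F_0\le F$ be the function obtained with $\phi(r)=|r|$, and let $\Delta_j=|\xi_j-\xi_{j-1}|$. We have

$$|\xi_j-\xi_{j-1}|+|\xi_j+\xi_{j-1}|\ge2\xi_j\ge2-2\sum_{l\le j}\Delta_l.$$

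Since $F_0(\mathbf 1)=2\sum_jq^j$ and $2/(1-q)=\theta/2$, it follows that

$$F_0(\xi)\ge F_0(\mathbf 1)+\Big(\theta-\frac2{1-q}\Big)\sum_lq^l\Delta_l=F_0(\mathbf 1)+\frac\theta2\sum_lq^l\Delta_l.$$

If $\xi\in\mathcal H_M$, then $\xi_p=0$ and $\sum_l\Delta_l\ge1$. Thus $F(\xi)\ge F_0(\mathbf 1)+\frac\theta2q^{M+1}$.

Choose $\nu$ so small that $F(\mathbf 1)\le F_0(\mathbf 1)+\frac\theta4q^{M+1}$. Then

$$F(\xi)-F(x^\star)\ge\frac\theta4q^{M+1}\quad\text{for all }\xi\in\mathcal H_M.$$

On the other hand, $f_i\ge0$ and $F_0(\mathbf 1)\le\theta q/2$, so $\Psi(0)\le F(\mathbf 1)\le\theta q$. The theorem follows because $M\le1+6k/\tau$. ∎

## V. Conclusion

Geometric convergence of dual ascent over time-varying graphs does not require smoothness or strong convexity. It is enough that the local objectives be comparable to one known convex function. MADA achieves this with one vector per round and retains the optimal accelerated rate for smooth terms. Its dependence on $\rho$ and $\kappa$ is optimal among span methods.

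One gap remains. For nonquadratic kernels the upper bound contains $\tau\log n$, while the lower bound contains $\tau$. We do not know whether the factor $\log n$ is necessary.
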